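\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cX}{\mathcal X}
\newcommand{\cC}{\mathcal C}
\newcommand{\cV}{\mathcal V}
\newcommand{\cR}{\mathcal R}
\newcommand{\tO}{\tilde O}
\newcommand{\inp}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\opnorm}[1]{\lVert#1\rVert_{\mathrm{op}}}
\newcommand{\nunorm}[1]{\lVert#1\rVert_{\mathrm{nuc}}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{Optimal and Efficient Generalized Low-Rank Matrix Bandits\\ on Unitarily Invariant Arm Sets}
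\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the generalized low-rank matrix bandit problem, an arm $X$ has mean reward $\mu(\inp{X}{\Theta^*})$, where $\Theta^*$ is an unknown $d_1$ by $d_2$ matrix of rank at most $r$. With $d=\max\{d_1,d_2\}$, the standard lower bound on the regret is $\Omega(dr\sqrt T)$. The efficient framework G-ESTT of Kang, Hsieh and Lee attains $\tO(d^{3/2}\sqrt{rT}/D_{rr})$, where $D_{rr}$ is the $r$-th singular value of $\Theta^*$. We propose a polynomial-time framework, G-ESAR, whose regret is $\tO(dr\sqrt T)$ on every unitarily invariant arm set. The bound holds for every horizon, every increasing bi-Lipschitz link and all noise of bounded variance, and it involves no singular value or spectral gap. We prove matching lower bounds for all Schatten-$p$ balls with $2\le p\le\infty$, including the Frobenius and operator norm balls, and for every unitarily invariant set when $r$ is bounded. We also show that repeated updating is necessary: on the Frobenius ball, $B$ policy updates force regret $\Omega(d^{1+1/(2B)}\sqrt T)$ for $B$ up to order $\log d/\log\log d$. Finally, for arbitrary arm sets whose convex hull contains a ball, our estimator improves the regret of G-ESTT by a factor of at least $\sqrt d$, up to logarithms.
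\end{abstract}

\section{Introduction}

Many sequential decisions involve a pair of objects, such as a user and a movie or a drug and a protein. An action is then described by a matrix, and its reward is often governed by a few latent factors. A generalized linear bandit algorithm applied to the flattened matrices ignores these factors and has regret $\tO(d_1d_2\sqrt T)$ \cite{filippi}. A rank-$r$ matrix has only $O(dr)$ degrees of freedom, so one hopes for $\tO(dr\sqrt T)$, the rate available to an agent who is told the singular subspaces.

In this work we study the generalized low-rank matrix bandit of \cite{lu}. In round $t$ the agent pulls $X_t\in\cX\subset\R^{d_1\times d_2}$ and observes $y_t=\mu(\inp{X_t}{\Theta^*})+\eta_t$. Lu, Meisami and Tewari \cite{lu} proved an $\Omega(dr\sqrt T)$ lower bound on the Frobenius ball, and gave an inefficient algorithm with regret $\tO(d^{3/2}\sqrt{rT})$. Efficient algorithms have mostly followed ESTR \cite{jun}: estimate the singular subspaces once, then penalize or drop the complementary block. Kang, Hsieh and Lee \cite{kang} brought this plan to nonlinear links through Stein's method. Their G-ESTT has regret $\tO(\sqrt{dMrT}/D_{rr})$, where $M$ bounds the second moment of a score function and is of order $d^2$ on the Frobenius ball. They suggested updating the subspaces throughout the horizon as a direction for future work.

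Better bounds are known for the identity link on two standard arm sets. On the Frobenius ball, Huang et al.\ \cite{huang} obtain $\tO(\min\{d\sqrt{rT}/D_{rr},(drT)^{2/3}\})$. On the operator norm ball, Jang, Zhang and Jun \cite{jang24} obtain $\tO(\min\{d^{5/4}\sqrt T/D_{rr},(drT)^{2/3}\})$. Both bounds degrade to $T^{2/3}$ when $\Theta^*$ has singular values of very different sizes. The large singular values make uniform exploration expensive, while the small ones take a long time to find.

We resolve this conflict by searching for the small singular directions among the arms that are already near-optimal. Suppose that $\cX$ is invariant under rotations of rows and columns. The arms that are near-optimal for a \emph{low-rank} estimate are then still invariant under rotations of the complementary subspaces. This remaining symmetry suffices to run a power method on the block that two-stage frameworks give up. Our contributions are the following. \textbf{1)} We propose G-ESAR, a polynomial-time framework with regret $\tO(dr\sqrt T)$ on every unitarily invariant arm set, convex or not (Theorem \ref{thm:main}). \textbf{2)} We prove a lower bound for each such set, which determines the minimax regret up to logarithms on all Schatten-$p$ balls with $p\ge2$ (Theorem \ref{thm:lower}). \textbf{3)} We show that the optimal rate can require $\Omega(\log d/\log\log d)$ policy updates (Theorem \ref{thm:batch}). \textbf{4)} Without any symmetry, and under the condition that \cite{kang} offers for its sampling assumption, we save a factor $\sqrt d$ over G-ESTT (Theorem \ref{thm:ball}).

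\noindent\textbf{Notations:} We write $|x|$ for the Euclidean norm and $\norm{x}_A=\sqrt{x^\top Ax}$. A matrix has singular values $s_1\ge s_2\ge\cdots$ and norms $\opnorm\cdot$, $\nunorm\cdot$, $\norm\cdot_F$, and $\inp XY=\tr(X^\top Y)$. For a compact set $\cC=-\cC$ we put $\norm{E}_\cC=\max_{Y\in\cC}\inp YE$. A convex body is a compact convex set with nonempty interior. An isometry is a matrix with orthonormal columns. The matrix $J_j$ has ones in its first $j$ diagonal entries and zeros elsewhere. The letters $c,C$ denote absolute constants, and $\tO$ hides only powers of $\log(2dT)$ unless stated otherwise.

\section{Related Work}

Bilinear bandits, whose arms have rank one, were introduced in \cite{jun} and studied further in \cite{jang21}. Lattimore and Hao \cite{lattimore} and Huang et al.\ \cite{huang} discovered that adaptive exploration beats $d^{3/2}$ on Euclidean balls. The latter is the closest work to ours. The idea of exploring by a noisy power method \cite{hardt} is theirs, and Theorem \ref{thm:power} adapts it to an arbitrary unitarily invariant norm. The Stein-type estimator of \cite{kang} has since been used for unknown links \cite{liu} and for several objectives \cite{xue}. The minimax regret of adversarial bandit PCA, a different feedback model with rank-one arms, was recently determined in \cite{blanchard}.

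Lower bounds on the number of adaptive rounds are known for PCA and for matrix sensing in other observation models \cite{simchowitz,kacham}, and \cite{lattimore} proves a $d^{3/2}$ bound for non-adaptive phase retrieval. Theorem \ref{thm:batch} uses the same principle as \cite{simchowitz,kacham}, that information grows at most geometrically from round to round. We also borrow phased elimination \cite{book}, randomized debiasing \cite{rhee}, Lewis' determinant argument \cite{lewis}, and the idea of judging a design by the width of its error \cite{katz}.

\section{Preliminaries}

The arm set $\cX$ is fixed. A pull of $X$ returns a reward that is independent of the past, drawn from a distribution with mean $\mu(\inp X{\Theta^*})$ and variance at most $\sigma_0^2$. This includes the exponential family model of \cite{kang}. The agent knows $\cX,\mu,\sigma_0$, the horizon $T\ge2$, and an upper bound $r\le\min\{d_1,d_2\}$ on the rank of $\Theta^*$. Its regret is
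\[
Regret_T=\sum_{t=1}^T\Big(\max_{X\in\cX}\mu(\inp X{\Theta^*})-\mu(\inp{X_t}{\Theta^*})\Big).
\]
We use two definitions.

\begin{definition}
A set of matrices is \emph{$k$-invariant} if it is preserved by $X\mapsto\diag(I_k,O_1)\,X\,\diag(I_k,O_2)$ for all orthogonal $O_1,O_2$. It is \emph{unitarily invariant} if it is $0$-invariant.
\end{definition}

\begin{definition}
We say that $\Phi$ \emph{can be queried on $\cC$ with noise $v$} if, for any $Y\in\cC$, we can draw a random number, independent of the past, with mean $\inp Y\Phi$ and second moment at most $v^2$.
\end{definition}

\begin{assumption}\label{a:inv}
The arm set $\cX\ne\{0\}$ is compact and unitarily invariant.
\end{assumption}
\begin{assumption}\label{a:bound}
$|\inp X{\Theta^*}|\le1$ for all $X\in\cX$.
\end{assumption}
\begin{assumption}\label{a:link}
The inverse link $\mu$ is differentiable, with $0<c_\mu\le\mu'\le k_\mu$ on $[-1,1]$.
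\end{assumption}

Assumption \ref{a:inv} says that membership in $\cX$ depends only on singular values. Examples are all Schatten and Ky Fan norm balls, the orthogonal matrices, the bilinear arms $\{xy^\top:|x|=|y|=1\}$, and any of these balls with a rank constraint added. No density or score function is needed. Assumption \ref{a:bound} follows from the normalized Frobenius bounds of \cite{kang}, and also from the operator and nuclear norm bounds of \cite{jang24}. Assumption \ref{a:link} is the one made in \cite{kang}.

We write $K=\conv\cX$. Our algorithms compute SVDs, solve convex programs over sets built from $K$, and write points of these sets as mixtures of arms. The last two tasks reduce in polynomial time to linear optimization over $\cX$ \cite{gls}, and we treat all these computations as exact. Linear optimization over $\cX$ takes one SVD and a maximization over vectors of singular values, which is explicit in the examples above. ``Polynomial time'' is meant in this sense.

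\section{Main Results}

Our framework is called Generalized Explore Subspace And Repeat (G-ESAR). It alternates between two stages. Stage 1 estimates $\Theta^*$ uniformly over the active arms while pulling only active arms. Stage 2 uses this estimate to shrink the active set. All proofs are in the Appendix.

\subsection{Removing the Link Function}

Mixing arms does not commute with a nonlinear link, and a power method cannot tolerate much bias. We therefore begin by constructing an exactly unbiased estimate of $\inp X{\Theta^*}$. Let $\psi$ clip its argument to $[\mu(-1),\mu(1)]$ and then apply $\mu^{-1}$. Draw $j\ge0$ with probability $p_j=(j+1)^22^{-j}/12$, and pull $X$ exactly $2^j$ times. Let $Z_i$ be the value of $\psi$ at the average of the first $2^i$ rewards, put $Z_{-1}=0$, and return
\begin{equation}\label{eq:z}
z=(Z_j-Z_{j-1})/p_j .
\end{equation}
In the analysis we let the game continue after round $T$ and charge only the first $T$ rounds.

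\begin{lemma}\label{lem:link}
Under Assumptions \ref{a:bound} and \ref{a:link}, we have $\E z=\inp X{\Theta^*}$ and $\E z^2\le v^2$, where $v=7(1+\sigma_0/c_\mu)$. Moreover $\E\min\{2^j,T\}\le C\log^3(2T)$.
\end{lemma}

Consequently, for any compact convex $K'\subseteq K$, the matrix $\Theta^*$ can be queried on $\conv(K'\cup-K')$ with noise $v$. We write the query point as a signed mixture of two points of $K'$ and draw one of them. We then draw an arm whose mean is that point, and return \eqref{eq:z} with the drawn sign. \emph{The mean of the pulled arm lies in $K'$.}

\subsection{Stage 1: Subspace Exploration}

We first treat a unitarily invariant query set. Let $H$ be the smallest odd integer with $H\ge\log_2d$, and let $m=100(H+2)r$. Algorithm \ref{alg:power} multiplies alternately by $\Phi$ and $\Phi^\top$. Each product is estimated by correlating responses with random isometries, which play the role of the score function in \cite{kang}. A fixed random subspace is added after every step. In the analysis it cancels the noise in the signal directions, so that no spectral gap is needed.

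\begin{algorithm}[t]
\caption{Subspace exploration}\label{alg:power}
\begin{algorithmic}[1]
\State \textbf{Input:} queries to $\Phi\in\R^{n_1\times n_2}$ on $\cC$, the rank bound $r$, the sample size $N$.
\State Set $a=\norm{J_m}_\cC/m$. Let $\cR_1\subset\R^{n_1}$ and $\cR_2\subset\R^{n_2}$ each be spanned by $100r$ independent standard Gaussian vectors. Set $\cV_0=\cR_2$.
\For{$i=0,\dots,H+1$}
\State Let $(n,\cR)=(n_1,\cR_1)$ if $i$ is even, and $(n_2,\cR_2)$ if $i$ is odd.
\State Let $V_i$ be an isometry with range $\cV_i$. Draw uniform isometries $O_1,\dots,O_N\in\R^{n\times\dim\cV_i}$.
\State Query each $aO_sV_i^\top$, transposed if $i$ is odd, and call the response $z_s$.
\State Set $Y_i=\frac n{aN}\sum_sz_sO_s$ and $\cV_{i+1}=\operatorname{range}(Y_i)+\cR$.
\EndFor
\State Return the best rank-$r$ approximation $\widehat\Phi$ of $Y_{H+1}V_{H+1}^\top$.
\end{algorithmic}
\end{algorithm}

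\begin{theorem}[Bounds for invariant sets]\label{thm:power}
Let $\cC\subset\R^{n_1\times n_2}$ be a unitarily invariant convex body with $m\le n_1,n_2\le d$. Suppose that $\Phi$ has rank at most $r$ and can be queried on $\cC$ with noise $v$. With probability at least $15/16$, Algorithm \ref{alg:power} satisfies
\[
\opnorm{\widehat\Phi-\Phi}=\tO\Big(\frac{vd}{a\sqrt N}\Big),\qquad
\norm{\widehat\Phi-\Phi}_\cC=\tO\Big(\frac{vdr}{\sqrt N}\Big).
\]
\end{theorem}

After the first phase, the active set is only $k$-invariant, where $k$ is the rank of the current estimate. As in ESTR and G-ESTT, we split each matrix into a $k\times k$ core, two side blocks and a complementary block. The core has no symmetry, but it is small. Each side block has a one-sided symmetry, which lets us estimate it by a matrix of rank at most $r$. The complementary block is handled by Algorithm \ref{alg:power}.

\begin{theorem}[Bounds for $k$-invariant sets]\label{thm:blocks}
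Let $\cC=-\cC\subset\R^{d_1\times d_2}$ be a $k$-invariant convex body with $\min\{d_1,d_2\}\ge m+2k$. Suppose that $\Phi$ has rank at most $r$ and can be queried on $\cC$ with noise $v$. For $0<\epsilon\le v$, a polynomial-time procedure makes $\tO(v^2d^2(r+k)^2/\epsilon^2)$ queries and returns a matrix $\widehat\Phi$ of rank at most $k+3r$, such that $\norm{\widehat\Phi-\Phi}_\cC\le\epsilon$ with probability at least $1-1/T$.
\end{theorem}

The rank grows only additively, so it stays $\tO(r)$ over logarithmically many phases.

\subsection{Stage 2 and Overall Regret of G-ESAR}

Algorithm \ref{alg:main} gives the whole framework. It runs $L=\lceil\frac12\log_2T\rceil$ phases. If $\min\{d_1,d_2\}<m+6rL$, then $d_1d_2=\tO(dr)$. In that case line 5 treats the whole matrix as the core (see Appendix \ref{app:main}).

\begin{algorithm}[t]
\caption{Generalized Explore Subspace And Repeat (G-ESAR)}\label{alg:main}
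\begin{algorithmic}[1]
\State \textbf{Input:} $\cX,\mu,\sigma_0,r,T$. Set $\Theta_0=0$, $K_0=K$ and $\epsilon_\ell=2^{-\ell}$.
\For{$\ell=0,\dots,L-1$}
\State \textbf{Stage 1.} Let $k=\operatorname{rank}\Theta_\ell$. Use the SVD of $\Theta_\ell$ to rotate it into the $k\times k$ core.
\State Set $\cC_\ell=\conv(K_\ell\cup-K_\ell)$.
\State Obtain $\Theta_{\ell+1}$ from Theorem \ref{thm:blocks} on $\cC_\ell$, with accuracy $\epsilon_\ell/32$.
\State \textbf{Stage 2.} Set $K_{\ell+1}=\{X\in K:\inp X{\Theta_{\ell+1}}\ge\norm{\Theta_{\ell+1}}_K-\epsilon_{\ell+1}\}$.
\EndFor
\State In all remaining rounds, pull an arm that maximizes $\inp X{\Theta_L}$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Regret of G-ESAR]\label{thm:main}
Under Assumptions \ref{a:inv}--\ref{a:link}, G-ESAR runs in polynomial time, and for every $T\ge2$,
\[
\E\,Regret_T=\tO\Big(k_\mu\Big(1+\frac{\sigma_0}{c_\mu}\Big)(d_1+d_2)\,r\sqrt T\Big).
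\]
\end{theorem}

\noindent\textbf{Remark.} The bound has no burn-in term and does not depend on the scale of $\cX$. It also holds for the arm set $A_1\cX A_2$, for any known invertible $A_1,A_2$, since these matrices can be absorbed into $\Theta^*$ without changing its rank.

\subsection{Lower Bounds}

In this subsection $\mu$ is the identity and the noise is standard Gaussian. Define
\[
\gamma_r(\cX)=\max_{k\le r}\ \frac{\max_{X\in\cX}\big(\sum_{i\le k}s_i(X)\big)^2}{\max_{X\in\cX}\sum_{i\le k}s_i(X)^2}\in[1,r].
\]

\begin{theorem}[Lower bound for each arm set]\label{thm:lower}
Let $\cX$ satisfy Assumption \ref{a:inv} and let $T\ge144d^2r^2$. For every policy there is a $\Theta^*$ of rank at most $r$, satisfying Assumption \ref{a:bound}, with $\E\,Regret_T\ge\frac1{24}\,d\,\gamma_r(\cX)\sqrt T$.
\end{theorem}

For the Schatten-$p$ ball with $p\ge2$, the ratio at $k=r$ is $r^{2-2/p}/r^{1-2/p}=r$. The minimax regret on all these balls is therefore $\tilde\Theta(dr\sqrt T)$. The lower bound for $p=2$ was known \cite{lu}. When $r$ is bounded, the minimax regret is $\tilde\Theta(d\sqrt T)$ on every unitarily invariant set.

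We say that a policy makes $B$ \emph{updates} if it plays $B+1$ consecutive batches, and fixes the length and the arms of each batch using only the rewards of earlier batches. G-ESAR can be run with $O(\log d\log T)$ updates.

\begin{theorem}[Updates are necessary]\label{thm:batch}
Let $d_1=d_2=d\ge2$ and let $\cX$ be the Frobenius unit ball. Suppose that $B\ge1$, $d^{1/B}\ge C\log d$ and $T\ge d^3$. For every policy with $B$ updates there is a rank-one $\Theta^*$ with $\norm{\Theta^*}_F\le1$ and $\E\,Regret_T\ge c\,d^{1+1/(2B)}\sqrt T$.
\end{theorem}

A single update thus forces the exponent $3/2$. When $T\ge d^3$ is polynomial in $d$, regret $\tO(d\sqrt T)$ requires $\Omega(\log d/\log\log d)$ updates. For linear bandits, $O(\log\log T)$ batches suffice \cite{ruan}.

\subsection{Arm Sets without Symmetry}

As a sufficient condition for its sampling assumption, \cite{kang} proposes that $\conv\cX$ contain a Frobenius ball of radius $R$. This gives $M$ of order $d^2/R^2$ and regret $\tO(d^{3/2}\sqrt{rT}/(RD_{rr}))$ for G-ESTT. We keep the second stage of G-ESTT, called LowGLM-UCB, and replace its first stage by Algorithm \ref{alg:power}.

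\begin{theorem}[Regret of the modified G-ESTT]\label{thm:ball}
Let $\cX$ be a compact subset of the Frobenius unit ball whose convex hull contains a ball of radius $R$. Let $\Theta^*$ have rank $r$ and $\norm{\Theta^*}_F\le1$, let the noise be $\sigma_0$-sub-Gaussian, and let Assumption \ref{a:link} hold. Given $R$ and $D_{rr}$, and treating $\sigma_0,c_\mu,k_\mu$ as constants, the modified G-ESTT satisfies
\[
\E\,Regret_T=\tO\Big(\frac{d\,r^{3/4}}{R}\sqrt{\frac T{D_{rr}}}\Big).
\]
\end{theorem}

Since $D_{rr}\le r^{-1/2}$, this is smaller than the bound of G-ESTT by a factor of at least $\sqrt d$, up to logarithms. In the regime considered in \cite{kang}, where $R\asymp1$ and $D_{rr}\asymp r^{-1/2}$, the regret drops from $\tO(d^{3/2}r\sqrt T)$ to $\tO(dr\sqrt T)$.

\section{Conclusion}

We have shown that regret $\tO(dr\sqrt T)$ is attainable in polynomial time for generalized low-rank matrix bandits on all unitarily invariant arm sets, with no condition on the spectrum. This rate is optimal on the Frobenius and operator norm balls, among others, and reaching it can require many updates.

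Several questions are not settled here. We do not determine the minimax regret for arbitrary arm sets. On sets with small $\gamma_r(\cX)$, such as the nuclear norm ball, our bounds differ by the factor $r/\gamma_r(\cX)$. Finally, we have not optimized the logarithmic factors or the running time, and we report no experiments.

\begin{thebibliography}{99}\small
\bibitem{awerbuch} B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. \emph{J. Comput. Syst. Sci.}, 2008.
\bibitem{blanchard} M. Blanchard, D. Ostrovskii and A. Saha. Bandit PCA with minimax optimal regret. arXiv:2607.10936, 2026.
\bibitem{ds} K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. \emph{Handbook of the Geometry of Banach Spaces}, 2001.
\bibitem{filippi} S. Filippi, O. Capp\'e, A. Garivier and C. Szepesv\'ari. Parametric bandits: the generalized linear case. \emph{NeurIPS}, 2010.
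\bibitem{gls} M. Gr\"otschel, L. Lov\'asz and A. Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
\bibitem{hardt} M. Hardt and E. Price. The noisy power method: a meta algorithm with applications. \emph{NeurIPS}, 2014.
\bibitem{hsu} D. Hsu and S. Sabato. Loss minimization and parameter estimation with heavy tails. \emph{JMLR}, 2016.
\bibitem{huang} B. Huang, K. Huang, S. Kakade, J. Lee, Q. Lei, R. Wang and J. Yang. Optimal gradient-based algorithms for non-concave bandit optimization. \emph{NeurIPS}, 2021.
\bibitem{jang21} K. Jang, K.-S. Jun, S.-Y. Yun and W. Kang. Improved regret bounds of bilinear bandits using action space analysis. \emph{ICML}, 2021.
\bibitem{jang24} K. Jang, C. Zhang and K.-S. Jun. Efficient low-rank matrix estimation, experimental design, and arm-set-dependent low-rank bandits. \emph{ICML}, 2024.
\bibitem{jun} K.-S. Jun, R. Willett, S. Wright and R. Nowak. Bilinear bandits with low-rank structure. \emph{ICML}, 2019.
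\bibitem{kacham} P. Kacham and D. Woodruff. Lower bounds on adaptive sensing for matrix recovery. \emph{NeurIPS}, 2023.
\bibitem{kang} Y. Kang, C.-J. Hsieh and T. C. M. Lee. Efficient frameworks for generalized low-rank matrix bandit problems. arXiv:2401.07298, 2024.
\bibitem{katz} J. Katz-Samuels, L. Jain, Z. Karnin and K. Jamieson. An empirical process approach to the union bound. \emph{NeurIPS}, 2020.
\bibitem{lattimore} T. Lattimore and B. Hao. Bandit phase retrieval. \emph{NeurIPS}, 2021.
\bibitem{book} T. Lattimore and C. Szepesv\'ari. \emph{Bandit Algorithms}. Cambridge University Press, 2020.
\bibitem{lt} M. Ledoux and M. Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem{lewis} D. Lewis. Ellipsoids defined by Banach ideal norms. \emph{Mathematika}, 1979.
\bibitem{liu} Z. Liu, Y. Kang and T. C. M. Lee. Low-rank single-index bandits with unknown links: from matrices to tensors. arXiv:2609.33025, 2026.
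\bibitem{lu} Y. Lu, A. Meisami and A. Tewari. Low-rank generalized linear bandit problems. \emph{AISTATS}, 2021.
\bibitem{rhee} C.-H. Rhee and P. Glynn. Unbiased estimation with square root convergence for SDE models. \emph{Operations Research}, 2015.
\bibitem{ruan} Y. Ruan, J. Yang and Y. Zhou. Linear bandits with limited adaptivity and learning distributional optimal design. \emph{STOC}, 2021.
\bibitem{simchowitz} M. Simchowitz, A. El Alaoui and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. \emph{STOC}, 2018.
\bibitem{tropp} J. Tropp. The expected norm of a sum of independent random matrices: an elementary approach. \emph{High Dimensional Probability VII}, 2016.
\bibitem{xue} B. Xue, J. Cheng, H. Jing, H. Li and S. Qiu. Efficient online lexicographic generalized low-rank matrix bandits. arXiv:2608.04324, 2026.
\end{thebibliography}

\appendix
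\section*{Appendix}

\section{Proof of Lemma \ref{lem:link}}

The $p_j$ sum to one, because $\sum_{j\ge0}(j+1)^2x^j=(1+x)/(1-x)^3$. Put $\beta=\inp X{\Theta^*}$. The function $\psi$ is $c_\mu^{-1}$-Lipschitz and $\psi(\mu(\beta))=\beta$, so $\E(Z_i-\beta)^2\le2^{-i}\sigma_0^2/c_\mu^2$. Hence $\E(Z_i-Z_{i-1})^2\le6\cdot2^{-i}\sigma_0^2/c_\mu^2$ for $i\ge1$. The series $\E z=\sum_i\E(Z_i-Z_{i-1})$ converges absolutely and telescopes to $\beta$. Since $|Z_0|\le1$,
\[
\E z^2=\sum_{i\ge0}\frac{\E(Z_i-Z_{i-1})^2}{p_i}\le12+\frac{72\sigma_0^2}{c_\mu^2}\sum_{i\ge1}\frac1{(i+1)^2}\le v^2 .
\]
Finally, $\sum_jp_j\min\{2^j,T\}\le\sum_{2^j\le T}(j+1)^2+T\sum_{2^j>T}(j+1)^22^{-j}\le C\log^3(2T)$. \qed

\section{Proof of Theorem \ref{thm:power}}

\subsection{Useful Lemmas}

We use the following standard facts.
\begin{itemize}
\item[(F1)] A $1$-Lipschitz function of a standard Gaussian vector has variance at most $1$. It exceeds its mean by $\sqrt{2x}$ with probability at most $e^{-x}$.
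\item[(F2)] Let $G$ be an $n\times j$ standard Gaussian matrix with $j\le n$. Then $\E\opnorm G\le\sqrt n+\sqrt j$. Each of the events $s_1(G)>\sqrt n+\sqrt j+x$ and $s_j(G)<\sqrt n-\sqrt j-x$ has probability at most $e^{-x^2/2}$ \cite{ds}.
\item[(F3)] Independent centered random matrices $S_i$ with at most $d$ rows and columns satisfy $\E\opnorm{\sum_iS_i}^2\le C\log(2d)\sum_i\E\opnorm{S_i}^2$. This is symmetrization followed by the matrix Khintchine inequality \cite{tropp}.
\end{itemize}
For $G$ as in (F2), we have $\E\sum_is_i^2=nj$ and $\E\sum_is_i^4=nj(n+j+1)\le3n^2j$. H\"older's inequality then gives
\begin{equation}\label{eq:nuc}
\E\nunorm G\ge(nj)^{3/2}/(3n^2j)^{1/2}=j\sqrt{n/3}.
\end{equation}

\begin{lemma}\label{lem:ideal}
(a) A convex set that is preserved by left multiplication by orthogonal matrices is preserved by left multiplication by contractions. The same holds on the right.

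(b) Let $\cC$ be compact, convex and unitarily invariant, and put $a=\norm{J_j}_\cC/j$. Then $\cC$ contains every matrix of rank at most $j$ and operator norm at most $a$. Moreover $\norm E_\cC\le aj\opnorm E$ whenever $E$ has rank at most $j$.
\end{lemma}
\begin{proof}
By the SVD, a square contraction is a convex combination of orthogonal matrices. This gives (a). For (b), choose $Y\in\cC$ with $\inp Y{J_j}=aj$. By (a) we may set $Y$ to zero outside its leading $j\times j$ corner. Averaging this corner over conjugations by orthogonal matrices gives $aJ_j\in\cC$. A matrix $E$ of rank at most $j$ equals $\opnorm E\,B_1J_jB_2$ for contractions $B_1,B_2$, so both claims follow from (a).
\end{proof}

\begin{lemma}\label{lem:iso}
Let $\Psi\in\R^{n\times j}$ with $j\le n\le d$. Let $(O_s,z_s)_{s\le N}$ be independent pairs, where $O_s$ is a uniform $n\times j$ isometry, $\E[z_s|O_s]=\inp{O_s}\Psi$ and $\E[z_s^2|O_s]\le v^2$. Put $\widetilde\Psi=\frac nN\sum_sz_sO_s$. For every fixed orthogonal projection $\Pi$ of rank $q$,
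\[
\E\opnorm{\Pi(\widetilde\Psi-\Psi)}^2\le C\log(2d)\,v^2n(q+j)/N .
\]
\end{lemma}
\begin{proof}
The entries of $O_s$ are uncorrelated and have variance $1/n$, so $\E\widetilde\Psi=\Psi$. By (F3) it suffices to show $\E\opnorm{\Pi O}^2\le9(q+j)/n$ for a uniform isometry $O$. Write a Gaussian matrix as $G=O(G^\top G)^{1/2}$, where the two factors are independent. By invariance and \eqref{eq:nuc}, $\E(G^\top G)^{1/2}=bI$ with $b\ge\sqrt{n/3}$. Jensen's inequality, (F1) and (F2) give
\[
b^2\,\E\opnorm{\Pi O}^2\le\E\opnorm{\Pi G}^2\le(\sqrt q+\sqrt j)^2+1\le3(q+j).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:power}}

Since $\dim\cV_i\le100(i+1)r\le m$ for $i\le H+1$, all queries lie in $\cC$ by Lemma \ref{lem:ideal}. Let $\Phi_i=\Phi$ for even $i$ and $\Phi_i=\Phi^\top$ for odd $i$. Let $\Pi_i$ project onto the range of $\Phi_i$, and put $E_i=Y_i-\Phi_iV_i$.

\emph{Two good events.} Apply Lemma \ref{lem:iso} conditionally on the past, with noise $v/a$, to the projections $I$ and $\Pi_i$. Markov's inequality and a union bound show that, with probability at least $31/32$,
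\begin{equation}\label{eq:noise}
\opnorm{E_i}\le\eta,\qquad\opnorm{\Pi_iE_i}\le\eta\sqrt{m/d}\qquad(0\le i\le H+1),
\end{equation}
where $\eta=C(vd/a)\sqrt{H\log(2d)/N}$.

Next, let $G$ be the Gaussian matrix that spans $\cR_1$, and let $U$ be an isometry onto the range of $\Phi$. By (F2) with $x=4$, except with probability $2e^{-8}$, all singular values of $U^\top G$ are at least $5\sqrt r$ and $\opnorm G\le3\sqrt d$. In that case
\begin{equation}\label{eq:lift}
\text{each }y\in\operatorname{range}(\Phi)\text{ is the projection onto }\operatorname{range}(\Phi)\text{ of some }u\in\cR_1\text{ with }|u|\le\sqrt{d/r}\,|y| .
\end{equation}
The same holds for $\Phi^\top$ and $\cR_2$. We work on all these events, which together have probability at least $15/16$.

\emph{Contraction.} Put $\tau=2\eta(1+\sqrt{m/r})$. Let $\mathcal S_i$ be the span of the right singular vectors of $\Phi_i$ whose singular values exceed $\tau$. Define $\rho_0=\sqrt{d/r}$ and $\rho_{i+1}=1+\rho_i/2$. We claim that
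\begin{equation}\label{eq:claim}
\text{for each }x\in\mathcal S_i\text{ there is }w\in\cV_i\text{ with }\Phi_iw=\Phi_ix\text{ and }|w|\le\rho_i|x| .
\end{equation}
For $i=0$ this follows from \eqref{eq:lift} for $\Phi^\top$. Assume it holds for $i$, and take $x'\in\mathcal S_{i+1}$. Then $x'=\Phi_ix$ for some $x\in\mathcal S_i$ with $|x|\le|x'|/\tau$. Choose $w$ as in \eqref{eq:claim} and put $e=E_iV_i^\top w$, so that
\[
x'+e=Y_iV_i^\top w\in\cV_{i+1}.
\]
By \eqref{eq:noise}, $|e|\le\eta|w|$ and $|\Pi_ie|\le\eta\sqrt{m/d}\,|w|$. By \eqref{eq:lift}, the random subspace $\cR\subseteq\cV_{i+1}$ contains a vector $u$ with $\Pi_iu=\Pi_ie$ and $|u|\le\eta\sqrt{m/r}\,|w|$. The vector $w'=x'+e-u$ lies in $\cV_{i+1}$. It satisfies $\Phi_{i+1}w'=\Phi_{i+1}x'$, because $\Phi_{i+1}=\Phi_{i+1}\Pi_i$. Finally $|w'|\le|x'|+\tau|w|/2\le\rho_{i+1}|x'|$. This proves \eqref{eq:claim}.

\emph{The output.} We have $\rho_H\le2+2^{-H}\rho_0\le3$. So for $x\in\mathcal S_H$, the vector $\Phi_Hx$ is within $3\eta|x|$ of $Y_HV_H^\top w\in\cV_{H+1}$. On $\mathcal S_H^\perp$ the map $\Phi_H$ has norm at most $\tau$. Since $\Phi_H=\Phi^\top$,
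\[
\opnorm{\Phi-\Phi V_{H+1}V_{H+1}^\top}\le3\eta+\tau,\qquad
\opnorm{\Phi-Y_{H+1}V_{H+1}^\top}\le4\eta+\tau\le2\tau .
\]
As $\Phi$ has rank at most $r$, truncation to rank $r$ at most doubles the error. Thus $\opnorm{\widehat\Phi-\Phi}\le4\tau=\tO(vd/(a\sqrt N))$. The difference has rank at most $2r\le m$, so Lemma \ref{lem:ideal} gives $\norm{\widehat\Phi-\Phi}_\cC\le4am\tau=\tO(vdr/\sqrt N)$. \qed

\section{Proof of Theorem \ref{thm:blocks}}

\subsection{Technical Lemmas}

\begin{lemma}[Side blocks]\label{lem:side}
Let $\cC\subset\R^{n\times k}$, with $k\le n\le d$, be a convex body preserved by left multiplication by orthogonal matrices. Suppose that $\Phi$ has rank at most $r$ and can be queried on $\cC$ with noise $v$. Then $N$ queries and one convex program give $\widehat\Phi$ of rank at most $r$ such that $\norm{\widehat\Phi-\Phi}_\cC=\tO(vdk/\sqrt N)$ with probability at least $15/16$.
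\end{lemma}
\begin{proof}
Let $P\succ0$ maximize $\log\det P$ subject to $J_kP\in\cC$. By polar decomposition and invariance, $P$ also maximizes $|\det Q|$ over all square $Q$ with $J_kQ\in\cC$. Differentiating along the segment from $P$ to such a $Q$ gives $\tr(QP^{-1})\le k$.

For $Y\in\cC$ and any $n\times k$ isometry $O$, Lemma \ref{lem:ideal}(a) allows the choice $Q=O^\top Y$. Maximizing over $O$ gives $\nunorm{YP^{-1}}\le k$. Since $\inp YE=\inp{YP^{-1}}{EP}$, it follows that
\[
\norm E_\cC\le k\opnorm{EP}\qquad\text{for all }E .
\]
Now query the points $O_sP\in\cC$ for uniform isometries $O_s$. The responses have means $\inp{O_s}{\Phi P}$. By Lemma \ref{lem:iso} and Markov's inequality, we estimate $\Phi P$ within $\tO(vd/\sqrt N)$ in operator norm. Truncate this estimate to rank $r$, which at most doubles the error, and multiply by $P^{-1}$ on the right.
\end{proof}

For the core, a G-optimal design would suffice statistically, but computing one requires maximizing a convex quadratic. The next lemma uses only linear optimization.

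\begin{lemma}[Core]\label{lem:core}
Let $\cC=-\cC\subset\R^n$ be a convex body with $n\le d^2$, and suppose that $\phi$ can be queried on $\cC$ with noise $v$. For $0<\epsilon\le v$, a polynomial-time procedure makes $\tO(v^2n^2/\epsilon^2)$ queries and returns $\widehat\phi$ such that $\norm{\widehat\phi-\phi}_\cC\le\epsilon$ with probability at least $15/16$.
\end{lemma}
\begin{proof}
\emph{The design.} With polynomially many linear optimizations we find $x_1,\dots,x_n\in\cC$ such that every point of $\cC$ is a combination of them with coefficients in $[-2,2]$ \cite{awerbuch}. We extend this list. For the current list $x_1,\dots,x_q$ and $\omega\in\R^q$, put $A=\sum_ix_ix_i^\top$ and $g(\omega)=A^{-1}\sum_i\omega_ix_i$. Then
\begin{equation}\label{eq:design}
\norm{g(\omega)}_A\le|\omega|,\qquad\norm x_{A^{-1}}\le2\sqrt n\quad(x\in\cC).
\end{equation}
A \emph{test} draws independent symmetric $\omega_i$ with $\Pr(|\omega_i|>t)=\min\{1,t^{-2}\}$, and finds a maximizer $x\in\cC$ of $\inp x{g(\omega)}$. If $\norm x_{A^{-1}}>1$, the test fails and $x$ is appended to the list.

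Each failure at least doubles $\det A$. In the basis $x_1,\dots,x_n$ we have $\det A\le(\tr A/n)^n\le(4q)^n$, so $2^{q-n}\le(4q)^n$. Hence $q\le\bar q$ for some known integer $\bar q=O(n\log(2n))$. We stop after $100\bar q^6$ consecutive passes. A list that fails a test with probability above $\bar q^{-5}$ is accepted with probability at most $e^{-100\bar q}$. So, with probability at least $31/32$, the final list fails a test with probability at most $\bar q^{-5}$. Condition on such a list.

\emph{Simulated error.} Splitting each $\omega_i$ at level $\sqrt q$ gives $\E|\omega|\le\sqrt{q\log q}+2\sqrt q$. Also $\E|\omega_i|^{3/2}=4$, so $(\E|\omega|^{3/2})^{2/3}\le3q$. By \eqref{eq:design}, $\norm{g(\omega)}_\cC$ is at most $|\omega|$ when the test passes, and at most $2\sqrt n\,|\omega|$ always. H\"older's inequality gives
\[
\E\norm{g(\omega)}_\cC\le\E|\omega|+2\sqrt n\cdot3q\cdot\bar q^{-5/3}=\tO(\sqrt n).
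\]

\emph{True error.} Query each $x_i$ exactly $N$ times, and let $\widehat\phi$ be the least squares estimate. Then $\widehat\phi-\phi=g(\xi)$, where the errors $\xi_i$ of the averages are independent and centered, with variance at most $v^2/N$. By Chebyshev's inequality we can couple them so that $|\xi_i|\le v|\omega_i|/\sqrt N$. Symmetrization and the contraction principle \cite[Lemma 6.3 and Theorem 4.4]{lt} say that inserting independent random signs costs a factor of at most $2$ in expected norm, and that enlarging the coefficients can then only increase it. Therefore
\[
\E\norm{g(\xi)}_\cC\le\frac{2v}{\sqrt N}\,\E\norm{g(\omega)}_\cC=\tO\big(v\sqrt{n/N}\big).
\]
By Markov's inequality, some $N=\tO(v^2n/\epsilon^2)$ gives error at most $\epsilon$ with conditional probability at least $31/32$. The number of queries is at most $\bar qN$.
\end{proof}

\begin{lemma}[Median trick, see \cite{hsu}]\label{lem:median}
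Suppose that a procedure has error at most $\epsilon$ in some norm with probability at least $3/4$. From $\lceil8\log T\rceil$ independent runs one can select an output whose error is at most $3\epsilon$ with probability at least $1-1/T$.
\end{lemma}
\begin{proof}
Select an output that is within $2\epsilon$ of more than half of the outputs, or any output if there is none. By Hoeffding's inequality, more than half of the runs succeed with probability at least $1-1/T$. Then each successful output is eligible, and each eligible output is within $2\epsilon$ of a successful one.
\end{proof}

\subsection{Proof of Theorem \ref{thm:blocks}}

Split rows and columns after index $k$. Let $D=\diag(I_k,-I)$, of the appropriate size. If $Y\in\cC$, then $(Y\pm DY)/2$ and $(Y\pm YD)/2$ lie in $\cC$, by invariance, symmetry and convexity. So we stay in $\cC$ if we keep any one of the four blocks of $Y$ and set the others to zero.

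Let $\cC_{ij}$ be the projection of $\cC$ onto block $(i,j)$, for $i,j\in\{1,2\}$. It is a symmetric convex body, and the block $\Phi_{ij}$, which has rank at most $r$, can be queried on it. Moreover
\[
\norm E_\cC\le\sum_{i,j}\norm{E_{ij}}_{\cC_{ij}} .
\]
The body $\cC_{22}$ is unitarily invariant. The bodies $\cC_{21}$ and $\cC_{12}^\top$ are preserved by orthogonal matrices on the left. Apply Theorem \ref{thm:power} to block $(2,2)$, Lemma \ref{lem:side} to the side blocks, and Lemma \ref{lem:core} with $n=k^2\le dk$ to the core, each with accuracy $\epsilon/12$. The dimension requirements hold because $\min\{d_1,d_2\}-k\ge m+k$. When $k=0$, only block $(2,2)$ is present.

This takes $\tO(v^2d^2(r+k)^2/\epsilon^2)$ queries. The assembled matrix has rank at most $k+3r$, and its error is at most $\epsilon/3$ with probability at least $3/4$. Lemma \ref{lem:median} finishes the proof. It returns one of the outputs, so it preserves the rank bound. \qed

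\section{Proof of Theorem \ref{thm:main}}\label{app:main}

\emph{Each phase is well defined.} By Lemma \ref{lem:ideal}(b), $K$ is a symmetric convex body. The set $K_\ell$ is $K$ or its intersection with a half-space whose interior meets $K$, so $\cC_\ell$ is also a symmetric convex body. The rotation in line 3 preserves $K$. After it, $\inp X{\Theta_\ell}$ depends only on the core of $X$. Hence $K_\ell$ and $\cC_\ell$ are $k$-invariant.

Suppose that $\min\{d_1,d_2\}\ge m+6rL$. By induction, $\operatorname{rank}\Theta_\ell\le3r\ell$ and Theorem \ref{thm:blocks} applies in every phase. In the other case we apply Lemmas \ref{lem:core} and \ref{lem:median} to $\cC_\ell$, with $n=d_1d_2=\tO(dr)$. In both cases phase $\ell$ makes at most $\Lambda/\epsilon_\ell^2$ queries, where $\Lambda=\tO(v^2d^2r^2)$. Given the past, it \emph{succeeds} with probability at least $1-1/T$, in the sense that
\begin{equation}\label{eq:success}
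|\inp X{\Theta_{\ell+1}-\Theta^*}|\le\epsilon_\ell/32\qquad\text{for all }X\in K_\ell .
\end{equation}

\emph{The active sets.} Let $X^*$ be an optimal arm, and put $\Delta(X)=\inp{X^*-X}{\Theta^*}\in[0,2]$ for $X\in K$. We show that if all phases before $\ell$ succeed, then
\begin{equation}\label{eq:sandwich}
\{X\in K:\Delta(X)\le\epsilon_\ell/4\}\subseteq K_\ell\subseteq\{X\in K:\Delta(X)\le2\epsilon_\ell\}.
\end{equation}
This is clear for $\ell=0$. Assume \eqref{eq:success} and \eqref{eq:sandwich} for $\ell$, and write $\epsilon=\epsilon_\ell$. Given $X\in K$, put $\lambda=\epsilon/(\epsilon+4\Delta(X))$. Both $X^*$ and $X^*+\lambda(X-X^*)$ lie in $K_\ell$, so
\begin{equation}\label{eq:relative}
|\inp{X^*-X}{\Theta_{\ell+1}}-\Delta(X)|\le\frac\epsilon{16\lambda}=\frac\epsilon{16}+\frac{\Delta(X)}4 .
\end{equation}
Let $\widehat\Delta(X)=\norm{\Theta_{\ell+1}}_K-\inp X{\Theta_{\ell+1}}$. By \eqref{eq:relative}, $0\le\widehat\Delta(X^*)\le\epsilon/16$. Using \eqref{eq:relative} again,
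\[
\tfrac34\Delta(X)-\tfrac\epsilon{16}\le\widehat\Delta(X)\le\tfrac54\Delta(X)+\tfrac\epsilon8 .
\]
If $\Delta(X)\le\epsilon/8$, then $\widehat\Delta(X)\le\epsilon/2$. If $\widehat\Delta(X)\le\epsilon/2$, then $\Delta(X)\le3\epsilon/4$. These two implications give \eqref{eq:sandwich} for $\ell+1$.

\emph{The regret.} A pull of $X$ has regret at most $k_\mu\Delta(X)$. Consider a query of phase $\ell$, and suppose that all earlier phases succeeded. The mean of the pulled arm lies in $K_\ell$ and $\Delta$ is affine, so $\E\Delta(X)\le2\epsilon_\ell$. The number of pulls is drawn independently of the arm. By Lemma \ref{lem:link}, the expected regret of this query within the horizon is at most $Ck_\mu\epsilon_\ell\log^3(2T)$.

Only the first $T$ queries of a phase can start within the horizon. Since $\epsilon_\ell\min\{\Lambda/\epsilon_\ell^2,T\}\le\sqrt{\Lambda T}$, the phase contributes at most $Ck_\mu\sqrt{\Lambda T}\log^3(2T)$. If all phases succeed, the final arm lies in $K_L$ and contributes at most $2k_\mu\epsilon_LT\le2k_\mu\sqrt T$. Some phase fails with probability at most $L/T$, and the regret never exceeds $2k_\mu T$. In total,
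\[
\E\,Regret_T\le Ck_\mu L\sqrt{\Lambda T}\log^3(2T)+2k_\mu\sqrt T+2k_\mu L=\tO(k_\mu vdr\sqrt T).
\]
At most $T$ queries are started, and between consecutive queries the algorithm performs polynomially many of the operations listed in Section 3. \qed

\section{Proofs of the Lower Bounds}

Both proofs draw $\Theta^*$ from an unbounded prior. The regret always lies in $[0,2T\norm{\Theta^*}_K]$. So the largest expected regret over parameters satisfying Assumption \ref{a:bound} is at least
\begin{equation}\label{eq:trunc}
(\text{Bayesian regret})-2T\,\E\norm{\Theta^*}_K^2 .
\end{equation}
To bound the Bayesian regret we may assume that the policy is deterministic.

\subsection{Proof of Theorem \ref{thm:lower}}

By transposition assume $d_1=d$. Fix $k\le r$. Let $G$ have independent standard Gaussian entries in its first $k$ columns and zeros elsewhere. Put $w=\E\norm G_K$. Let $F$ be the largest Frobenius norm of the first $k$ columns of an arm, so that $F^2=\max_{X\in\cX}\sum_{i\le k}s_i(X)^2$. Then $\sqrt{2/\pi}\,F\le w\le\sqrt{dk}\,F$. Take $\Theta^*=\alpha G$ with $\alpha=w/(2F^2\sqrt T)$.

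Before any round, the posterior is Gaussian with covariance $(\alpha^{-2}I+A)^{-1}$, where $A$ is the design matrix of the first $k$ columns of the past arms. Thus $\tr A\le TF^2$. By the law of total variance, the posterior mean $\bar\Theta$ satisfies
\[
\E\norm{\bar\Theta}_F^2=\E\tr\big(\alpha^2I-(\alpha^{-2}I+A)^{-1}\big)\le\alpha^4TF^2 .
\]
The expected reward in each round is therefore at most $\alpha^2F^2\sqrt T=\alpha w/2$, while the expected optimal reward is $\alpha w$. So the Bayesian regret is at least $T\alpha w/2$.

By (F1), $\E\norm{\Theta^*}_K^2\le\alpha^2(w^2+F^2)\le3\alpha^2w^2$. Also $\alpha w\le dk/(2\sqrt T)\le1/24$. Hence \eqref{eq:trunc} is at least $T\alpha w/4=w^2\sqrt T/(8F^2)$. Finally, Lemma \ref{lem:ideal}(b) and \eqref{eq:nuc} give
\[
w\ge\frac{\norm{J_k}_K}k\,\E\nunorm G\ge\sqrt{d/3}\,\max_{X\in\cX}\sum_{i\le k}s_i(X).
\]
Maximizing over $k$ proves the theorem. \qed

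\subsection{Proof of Theorem \ref{thm:batch}}

Let $u,w$ be independent standard Gaussian vectors in $\R^d$, and let $\theta=\operatorname{vec}(uw^\top)$. Take $\Theta^*=\alpha uw^\top$ with $\alpha^2=g/T$ and $g=c_1d^{1/B}$, where $c_1\le1/64$ is a small absolute constant. By choosing the constant $C$ in the theorem large, we ensure $g\ge1+\log d$. Let $\mathcal H_b$ be the history of the first $b$ batches, and let $\mathcal I_b$ be its mutual information with $\theta$. We use the Donsker--Varadhan inequality in the form
\begin{equation}\label{eq:dv}
\E f(\theta,\mathcal H_b)\le\mathcal I_b+\sup_h\log\E e^{f(\theta,h)} .
\end{equation}

\emph{A tail bound.} For any matrix $Q$ with $d^2$ columns and any $x\ge1$, with probability at least $1-3e^{-x}$,
\begin{equation}\label{eq:chaos}
|Q\theta|\le4\sqrt x\,\norm Q_F+2x\opnorm Q .
\end{equation}
To see this, write $Q\theta=Q_wu$, where $Q_w$ is linear in $w$. The functions $\norm{Q_w}_F$ and $\opnorm{Q_w}$ have means at most $\norm Q_F$. Their Lipschitz constants are at most $\norm Q_F$ and $\opnorm Q$ respectively. By (F1), each of the following fails with probability at most $e^{-x}$:
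\[
|Q_wu|\le\norm{Q_w}_F+\sqrt{2x}\opnorm{Q_w},\quad
\norm{Q_w}_F\le(1+\sqrt{2x})\norm Q_F,\quad
\opnorm{Q_w}\le\norm Q_F+\sqrt{2x}\opnorm Q .
\]
Together they give \eqref{eq:chaos}.

\emph{One batch.} Fix $\mathcal H_b$, and put $A=\alpha^2\sum_t\operatorname{vec}(X_t)\operatorname{vec}(X_t)^\top$, summed over the next batch. Then $\tr A\le g$. Observing this batch is equivalent to observing a sample from $P_\theta=\mathcal N(A^{1/2}\theta,I)$. For an integer $s\ge1$, let $s'=\min\{s,d^2\}$, and let $A_s$ be $A$ with its $s'$ largest eigenvalues set to zero. Then $\opnorm{A_s}\le g/s$. Define $S=S(\theta,\mathcal H_b)$ as the smallest $s\ge1$ for which
\[
|A_s^{1/2}\theta|^2\le36gs\qquad\text{and}\qquad|A^{1/2}\theta|^2\le36gs^2 .
\]
When $\theta$ follows the prior and $A$ is fixed, \eqref{eq:chaos} with $x=s$ gives $\Pr(S>s)\le6e^{-s}$, and so $\E e^{S/2}\le26$. By \eqref{eq:dv}, under the joint law of $\theta$ and $\mathcal H_b$ we have $\E S\le2\mathcal I_b+2\log26$.

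Let $\nu_s$ be the centered Gaussian law with variance $1+36gs$ along the top $s'$ eigenvectors of $A$ and variance $1$ along the others. Put $\nu=\sum_{s\ge1}2^{-s}\nu_s$. With $s=S$, the bound $\nu\ge2^{-s}\nu_s$ gives
\[
\mathrm{KL}(P_\theta\,\|\,\nu)\le s\log2+\frac{s'}2\log(1+36gs)+\frac{36gs^2}{2(1+36gs)}+18gs\le CgS .
\]
The last step uses $\log(1+36gs)\le36g+\log s$ and $s'\log s\le2s\log d$. The law $\nu$ depends only on $\mathcal H_b$, so $\mathcal I_{b+1}-\mathcal I_b\le\E\,\mathrm{KL}(P_\theta\,\|\,\nu)$. Hence
\[
1+\mathcal I_{b+1}\le C_2\,g\,(1+\mathcal I_b)
\]
for an absolute constant $C_2$. Taking $c_1\le1/(100C_2)$ gives $1+\mathcal I_B\le(C_2c_1)^Bd\le d/100$.

\emph{The regret.} If $\norm X_F\le1$, then $\E e^{u^\top Xw/2}=\det(I-X^\top X/4)^{-1/2}\le(3/4)^{-1/2}$. Every pulled arm is a function of $\mathcal H_B$, so \eqref{eq:dv} gives $\E\,u^\top X_tw\le2(1+\mathcal I_B)\le d/50$. On the other hand $\E|u||w|\ge2d/\pi$. The Bayesian regret is thus at least $\alpha dT/2$. Since $T\ge d^3$, we have $\alpha d\le1/8$, and so $2T\,\E\norm{\Theta^*}_F^2=2T\alpha^2d^2\le\alpha dT/4$. Therefore \eqref{eq:trunc} is at least $\alpha dT/4=\frac14\sqrt{c_1}\,d^{1+1/(2B)}\sqrt T$. \qed

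\section{Proof of Theorem \ref{thm:ball}}

We use the following guarantee \cite[Theorem C.1]{kang}. Let $\widehat U_\perp,\widehat V_\perp$ be isometries with $d_1-r$ and $d_2-r$ columns, and let $S_\perp$ be a known bound on $\norm{\widehat U_\perp^\top\Theta^*\widehat V_\perp}_F$. Then LowGLM-UCB has regret $\tO(dr\sqrt T+TS_\perp)$ with probability at least $1-1/T$. We run it on fresh data, with $\mu$ extended affinely outside $[-1,1]$, so that the bounds on $\mu'$ hold at every estimate. If $\min\{d_1,d_2\}<m$, then GLM-UCB \cite{filippi} on the flattened arms already has regret $\tO(dr\sqrt T)$, and we use it instead.

Otherwise, $\conv(K\cup-K)$ contains the centered Frobenius ball $\cC$ of radius $R$, so $\Theta^*$ can be queried on $\cC$. Run Algorithm \ref{alg:power}, where now $a=R/\sqrt m$, and apply Lemma \ref{lem:median} in operator norm. The expected regret of this stage is $\tO(N)$. It returns $\widehat\Theta$ of rank at most $r$ such that, with probability at least $1-1/T$, the error $E=\Theta^*-\widehat\Theta$ satisfies $\opnorm E^2=\tO(d^2r/(R^2N))$.

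Take $\widehat U_\perp,\widehat V_\perp$ from the SVD of $\widehat\Theta$, so that $\widehat U_\perp^\top\widehat\Theta=0$ and $\widehat\Theta\widehat V_\perp=0$. Let $\Theta^+$ be the pseudoinverse of $\Theta^*$. Since $\Theta^*=\Theta^*\Theta^+\Theta^*$,
\[
\norm{\widehat U_\perp^\top\Theta^*\widehat V_\perp}_F=\norm{\widehat U_\perp^\top E\,\Theta^+E\,\widehat V_\perp}_F\le\frac{\sqrt r\opnorm E^2}{D_{rr}}=\tO\Big(\frac{d^2r^{3/2}}{R^2D_{rr}N}\Big).
\]
Use the right-hand side as $S_\perp$. The total expected regret is $\tO(N+dr\sqrt T+TS_\perp)$. Choose $N=\lceil dr^{3/4}\sqrt{T/D_{rr}}/R\rceil$. Then $TS_\perp=\tO(N)$, and $dr\sqrt T\le N$ because $R\le1$ and $D_{rr}\le r^{-1/2}$. \qed

\end{document}
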